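# The Worst-Case Convergence Rate of Reweighted Nuclear Norm Minimization for System Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—The reweighted nuclear norm heuristic of Mohan and Fazel fits a low-order model to input-output data by solving a sequence of convex problems. In this paper, we determine its worst-case asymptotic rate. If the projected Hankel matrix has at most $n$ rows and columns, the iterates converge, with error $O(k^{-\alpha})$ after $k$ iterations, where $\alpha=2^{-O(n^2)}$. Our main result is a matching lower bound. For every fixed misfit weight $\lambda>0$ and regularization constant $0<\delta<1$, we construct data with one output and $O(n)$ persistently exciting inputs on which the heuristic, started from identity weights, has error of order exactly $k^{-\alpha}$ with $\alpha=2^{-\Omega(n^2)}$. The construction packs quadratically many successive squarings into one rank constraint. It also shows that the worst-case error bound exponent for rank-constrained affine sets of $n\times n$ matrices is $2^{-\Theta(n^2)}$.**

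## I. Introduction

### A. Background

Low-order system identification can be approached through rank minimization. Let $\hat U=[u(0),\dots,u(N-1)]$ be the inputs and $Y_{\rm meas}$ the measured outputs. Let $H_r(\hat U)$ be the block Hankel matrix with blocks $u(i+j)$, $0\le i\le r$, $0\le j<N-r$, and let the columns of $U^\perp$ be an orthonormal basis of its null space. If $\hat Y$ is the response of a linear time-invariant system, then the rank of

$$\mathcal H(\hat Y)=H_r(\hat Y)U^\perp\in\mathbb R^{n_1\times n_2}$$

is at most the order of the system. Liu and Vandenberghe [10] penalize the nuclear norm of this matrix. Mohan and Fazel [12], building on the log-det heuristic [8], start from $W_1^0=I$, $W_2^0=I$ and iterate

$$\hat Y^{k+1}=\arg\min_{\hat Y}\ \frac\lambda2\|\hat Y-Y_{\rm meas}\|^2+\|W_1^k\mathcal H(\hat Y)W_2^k\|_*. \tag{1}$$

With $X^{k+1}=\mathcal H(\hat Y^{k+1})$ and the reduced SVD $W_1^kX^{k+1}W_2^k=U\Sigma V^T$, their update can be written as

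$$\begin{aligned}L^{k+1}&=(W_1^k)^{-1}U\Sigma^{1/2},& R^{k+1}&=(W_2^k)^{-1}V\Sigma^{1/2},\\ Y^{k+1}&=L^{k+1}(L^{k+1})^T,& Z^{k+1}&=R^{k+1}(R^{k+1})^T,\\ W_1^{k+1}&=(Y^{k+1}+\delta I)^{-1/2},& W_2^{k+1}&=(Z^{k+1}+\delta I)^{-1/2}.\end{aligned}\tag{2}$$

This is the *regularized reweighted nuclear norm heuristic* (*RRNH*). For its constrained form, [12] shows that the steps tend to zero and that cluster points are stationary. The experiments there stop after four iterations, when the changes have become negligible. We ask how strong a convergence guarantee can hold for all data.

Throughout, $\|\cdot\|$ is the Frobenius norm of a matrix or the induced norm of a linear map, and $\|\cdot\|_2$ is the spectral norm. The letters $c,C$ denote positive constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

### B. Summary of results

We show that the *RRNH* always converges, with error $O(k^{-\alpha})$ for $\alpha=2^{-O(n_1n_2)}$ (Theorem II.2).

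We then fix $\lambda>0$ and $0<\delta<1$. For each $h\ge1$ we construct data with one output, $O(h)$ inputs and $n_1,n_2=O(h)$ such that, as $k\to\infty$,

$$\|\hat Y^k-\hat Y^\infty\|\asymp k^{-1/(2D-2)},\qquad D=2^{h^2}$$

(Theorem IV.2). For these parameters, the best exponent valid for all data with $n_1,n_2\le n$ is therefore $2^{-\Theta(n^2)}$. In the example, the steps and the errors in the singular values are $O(k^{-1/2})$, so neither reflects the remaining error.

### C. Related work

Deriving rates from a Łojasiewicz inequality is standard [1]. For a related method that weights singular values directly, [17] gives rates under the Kurdyka–Łojasiewicz property. Exponents have been computed for convex nuclear norm problems [18], and for matrix factorization and sensing problems with additional structure [7], [9]. Effective inequalities are known for polynomials [5] and semialgebraic functions [2], [14]. Our upper bound adapts the quantifier elimination approach of the latter papers to an objective containing a logarithm. We know of no earlier lower bound on the rate of (1)–(2).

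Repeated squaring is the classical source of bad exponents. For $n\times n$ linear matrix inequalities its effect is limited, since Sturm's error bound [16] holds with exponent $2^{-(n-1)}$. For affine sets with a rank constraint, Chen, Sun and Zhang [4] prove an error bound with exponent $2^{-O(n^2)}$ and leave its tightness open. We show that the $n^2$ is necessary. Our indexing of the squarings is adapted from Strassen's degeneration of matrix multiplication to quadratically many independent products [15].

## II. Convergence of the reweighted nuclear norm heuristic

In this section $\mathcal H$ is any linear map into $\mathbb R^{n_1\times n_2}$. We pad $L^k,R^k$ with zeros to have $\min(n_1,n_2)$ columns, and note that $X^k=L^k(R^k)^T$. For $k\ge1$, define

$$\begin{aligned}g_k&=\tfrac\lambda2\|\hat Y^k-Y_{\rm meas}\|^2+\tfrac12\log\det(Y^k+\delta I)+\tfrac12\log\det(Z^k+\delta I),\\ d_k&=\|\hat Y^{k+1}-\hat Y^k\|+\|Y^{k+1}-Y^k\|+\|Z^{k+1}-Z^k\|.\end{aligned}$$

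For $j\in\{k,k+1\}$, the factorization of $X^j$ gives

$$\|W_1^kX^jW_2^k\|_*\le\tfrac12\operatorname{Tr}(Y^k+\delta I)^{-1}Y^j+\tfrac12\operatorname{Tr}(Z^k+\delta I)^{-1}Z^j,$$

with equality for $j=k+1$. Comparing $\hat Y^{k+1}$ with $\hat Y^k$ in (1) and using concavity of $\log\det$, we get $g_{k+1}\le g_k$. Hence the iterates are bounded. Since (1) is strongly convex and $\log\det$ is strongly concave on bounded sets, the same comparison gives

$$d_k^2\le C(g_k-g_{k+1}).\tag{3}$$

Next, define the analytic function

$$\begin{aligned}\mathcal L(L,R,\Lambda)={}&\tfrac12\log\det(LL^T+\delta I)+\tfrac12\log\det(RR^T+\delta I)\\&+\langle\Lambda,\mathcal H(Y_{\rm meas})-LR^T\rangle-\tfrac1{2\lambda}\|\mathcal H^*\Lambda\|^2.\end{aligned}$$

The optimality condition of (1) is $\lambda(\hat Y^{k+1}-Y_{\rm meas})+\mathcal H^*\Lambda^{k+1}=0$, where $\Lambda^{k+1}=W_1^k\Xi W_2^k$ with $\|\Xi\|_2\le1$, $\Xi V=U$ and $\Xi^TU=V$. At $z^{k+1}=(L^{k+1},R^{k+1},\Lambda^{k+1})$ we therefore have $\mathcal L=g_{k+1}$, $\nabla_\Lambda\mathcal L=0$, and

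$$\nabla_L\mathcal L=\big[(W_1^{k+1})^2-(W_1^k)^2\big]L^{k+1}.$$

The gradient in $R$ has the same form, so

$$\|\nabla\mathcal L(z^{k+1})\|\le Cd_k.\tag{4}$$

We will use the following fact. For $e_k\ge0$ and $\mu>0$,

$$e_k-e_{k+1}\ge c\,e_{k+1}^{1+\mu}\ \text{ for all large }k\quad\Longrightarrow\quad e_k=O(k^{-1/\mu}).\tag{5}$$

Indeed, while the terms are positive, $e_{k+1}^{-\mu}-e_k^{-\mu}$ is bounded away from zero. This follows from the mean value theorem if $e_{k+1}\ge e_k/2$, and from boundedness of $e_k$ otherwise. The next lemma is proved in the Appendix.

**Lemma II.1.** *There is an absolute constant $C_0>0$ such that, with $\alpha=2^{-C_0n_1n_2}$, every critical point $\bar z$ of $\mathcal L$ has a neighborhood on which $|\mathcal L(z)-\mathcal L(\bar z)|\le C\|\nabla\mathcal L(z)\|^{1+\alpha}$.*

**Theorem II.2.** *For all data and all $\lambda,\delta>0$, the sequence $(\hat Y^k,Y^k,Z^k)$ converges. Its distance from the limit is $O(k^{-\alpha})$, where $\alpha=2^{-C_0n_1n_2}$ and the implied constant depends on the instance.*

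*Proof:* The sequence $z^k$ is bounded. By (3) and (4), its cluster points are critical points of $\mathcal L$ with value $g_\infty=\lim g_k$. Cover them by finitely many neighborhoods from Lemma II.1. For large $k$, the gap $e_k=g_k-g_\infty$ then satisfies $e_{k+1}\le C(e_k-e_{k+1})^{(1+\alpha)/2}$. By (5), $e_k=O(k^{-1-2\alpha})$. The Cauchy–Schwarz inequality and (3) give $\sum_{j=k}^{2k-1}d_j\le C\sqrt{ke_k}=O(k^{-\alpha})$. Summing over $k,2k,4k,\dots$ completes the proof. ∎

## III. A slowly converging example

We first construct an example whose misfit is a strongly convex quadratic function $f$ of the matrix itself. This is the case of (1) in which $\mathcal H$ is injective, and we call it the *RRNH for $f$*. Section IV realizes the example with input-output data. Fix $0<\delta<1$ and $h\ge1$, and put

$$\nu=8h,\qquad D=2^{h^2},\qquad\sigma=2-\delta.$$

Constants in this section may depend on $h$ and $\delta$.

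### A. Quadratically many squarings

Let $\mathcal P$ be the manifold of $\nu\times\nu$ orthogonal projections of rank $2h$. In blocks of size $2h$, let

$$P^*=\frac13\begin{bmatrix}I&I&I&0\\I&I&I&0\\I&I&I&0\\0&0&0&0\end{bmatrix}\in\mathcal P.$$

**Definition III.1.** *A linear functional on $\mathbb R^{\nu\times\nu}$ is admissible if it vanishes at $P^*$ and involves only off-diagonal entries of a single row.*

**Lemma III.2.** *There are admissible functionals $t,\ell$ of norm one, and a linear map $\mathcal A$ with admissible components and $\|\mathcal A\|\le1$, such that $(t,\mathcal A)$ is a chart of $\mathcal P$ at $P^*$. They can be chosen so that the analytic curve $P(\tau)$ defined by $t=\tau$, $\mathcal A=0$ satisfies*

$$\ell(P(\tau))=3^{D-1}\tau^D(1+O(\tau)).$$

*Proof:* Name the columns of the block $P_{14}$ as $a_1,\dots,a_h,b_1,\dots,b_h$, and index their coordinates by $j=1-h,\dots,h$. Write $[a_i,b_l]$ for the corresponding entry of $P_{44}$. Put $t=a_1(0)$ and $\ell=a_h(h)$, and impose

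$$\begin{aligned}b_l(i-l)&=a_i(i-l)&&(1\le i,l\le h),\\ a_i(i-l-1)&=[a_i,b_l]&&(1\le i\le h,\ 1\le l<h),\\ a_i(i)&=[a_i,b_h]&&(1\le i\le h),\\ a_{i+1}(i)&=a_i(i)&&(1\le i<h).\end{aligned}\tag{6}$$

Set to zero every entry of $P_{14}$, other than $t$, that is not a left side in (6). Also set to zero the entries of $P_{11}$ above the diagonal. All these equations are given by admissible functionals, provided that in the second and third lines we read $a_i$ from $P_{41}$.

The tangent vectors at $P^*$ are the symmetric matrices with

$$\dot P_{ab}=E_a+E_b^T,\quad\dot P_{a4}=E_4^T\quad(a,b\le3),\qquad\dot P_{44}=0,$$

where $E_1+E_2+E_3=0$. The equations on $P_{11}$ are independent conditions on $E_1$. The remaining equations, together with $t=0$, are $4h^2$ conditions on $E_4$ that force $E_4=0$. Thus our functionals and $t$ are independent on the tangent space.

Suppose that every admissible functional vanishes on $\dot P$. Then $E_4=0$. For $j\ne j'$ we have $(E_a)_{jj'}+(E_b)_{j'j}=0$ for all $a,b\le3$, and summing over $b$ gives $(E_a)_{jj'}=0$. Each nonzero row of $P^*$ has two equal nonzero off-diagonal entries, and their difference is admissible. This gives $(E_1)_{jj}=(E_2)_{jj}=(E_3)_{jj}$, so $\dot P=0$. We can therefore add admissible functionals until, together with $t$, they form a basis of the cotangent space. After scaling, this defines $\mathcal A$.

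On the resulting curve, $P_{11}$ is diagonal with entries $1/3+O(\tau)$. Since the rank is $2h$, we have $P_{44}=P_{14}^TP_{11}^{-1}P_{14}$, so

$$[a_i,b_l]=\sum_j(3+O(\tau))\,a_i(j)b_l(j).\tag{7}$$

Put $x_{i,l}=a_i(i-l)$ for $1\le i,l\le h$. List these in lexicographic order, followed by $\ell$, as $x_0=\tau,x_1,\dots,x_{h^2}=\ell$. By (6), the successor of $x_{i,l}$ is $[a_i,b_l]$.

In (7), the index $j=i-l$ contributes the square of $x_{i,l}$. For $j>i-l$, the factor $b_l(j)$ is zero or equals $x_{i',l}$ with $i'>i$. For $j<i-l$, the factor $a_i(j)$ is zero or equals $x_{i,l'}$ with $l'>l$. So every other term contains a variable that comes later in the list. With $\mu_m=\max_{m'\ge m}|x_{m'}|=O(|\tau|)$, we obtain

$$x_{m+1}=(3+O(\tau))x_m^2+O(|\tau|\mu_{m+1}).$$

Taking the maximum over this and all later equations gives $\mu_{m+1}\le5\mu_m^2$ for small $\tau$. Hence $\mu_m=|x_m|$ and $x_{m+1}=3x_m^2(1+O(\tau))$. The claim follows by induction. ∎

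### B. The objective near the curve

For $0\le\epsilon\le1$, define

$$f_\epsilon(X)=\tfrac14\|X-(3-\delta)I\|^2+\tfrac12\|\mathcal AX\|^2+\tfrac\epsilon2\ell(X)^2.$$

For $L,R\in\mathbb R^{\nu\times\nu}$, write $w=(X,Y,Z)=(LR^T,LL^T,RR^T)$. Let $w(t)$ be the triple whose three components equal $\sigma P(t/\sigma)$, and let $w^*=w(0)$. Define

$$G_\epsilon(L,R)=f_\epsilon(X)+\tfrac12\log\det(Y+\delta I)+\tfrac12\log\det(Z+\delta I)-\text{const},$$

with the constant chosen so that $G_\epsilon=0$ when $w=w^*$.

**Lemma III.3.** *There are $\epsilon_0>0$ and a bounded neighborhood $\mathcal U$ of $w^*$ such that, for $0<\epsilon\le\epsilon_0$, $w\in\mathcal U$ and $t=t(X)$,*

$$\|w-w(t)\|^2+\epsilon t^{2D}\le CG_\epsilon,\tag{8}$$
$$G_\epsilon\le C_1\big(\|\nabla G_\epsilon\|^2+\epsilon t^{2D}\big),\tag{9}$$
$$\|\nabla G_\epsilon\|\ge c\,\epsilon|t|^{2D-1}.\tag{10}$$

*The constants do not depend on $\epsilon$.*

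*Proof:* Let $\tilde G$ be $G_0$ without the term in $\mathcal A$, and consider the compact manifold $\mathcal N_0=\{(K,K):KK^T\in\sigma\mathcal P\}$. Write $L=K+E$ and $R=K-E$. Since $\tilde G$ is even in $E$, its Hessian at $E=0$ has no mixed terms.

For $E=0$, $\tilde G$ is, up to a constant, the sum of

$$\phi(x)=\tfrac14(x-3+\delta)^2+\log(x+\delta)$$

over the squared singular values of $K$. We have $\phi'(\sigma)=0$, $\phi''(\sigma)=1/4$ and $\phi'(0)=(1-\delta)(2-\delta)/(2\delta)>0$. So $\tilde G(K,K)$ grows quadratically with the distance from $\mathcal N_0$ near that manifold.

Now let $KK^T=\sigma P$ with $P\in\mathcal P$. Put $P^\perp=I-P$, $B=2P+\delta P^\perp$ and $\Delta=KE^T+EK^T$. The part of $\tilde G$ that is quadratic in $E$ is at least

$$\tfrac12\|E\|^2+\operatorname{Tr}B^{-1}EE^T-\tfrac12\|B^{-1/2}\Delta B^{-1/2}\|^2.$$

Here $P^\perp\Delta P^\perp=0$, $\|P\Delta P\|^2\le4\sigma\|PE\|^2$ and $\|P^\perp\Delta P\|^2\le\sigma\|P^\perp E\|^2$. The displayed expression is therefore at least $\frac\delta2\|PE\|^2+\|P^\perp E\|^2$. Thus on $\mathcal N_0$ both $\tilde G$ and its gradient vanish, and its Hessian is positive semidefinite with kernel equal to the tangent space.

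The map $(K,K)\mapsto KK^T/\sigma$ is a submersion from $\mathcal N_0$ onto $\mathcal P$. By Lemma III.2, $G_0$ then has the same properties on the submanifold $\mathcal N$ lying over the curve $P(\tau)$. This is the Morse–Bott condition; see [13].

If $w$ is near $w^*$, then $(L,R)$ is near the compact part of $\mathcal N$ over $P^*$, because $\|L-R\|^2=\operatorname{Tr}(Y+Z-2X)$. Let $\rho$ be its distance from $\mathcal N$. At the nearest point of $\mathcal N$, choose a tangent vector $\xi$ of bounded length along which $t(X)$ has derivative one. Let $\varphi(t)=\sigma\ell(P(t/\sigma))$, so that $|\varphi(t)|\asymp|t|^D$ and $|\varphi'(t)|\asymp|t|^{D-1}$. Taylor expansion at the nearest point gives

$$\begin{gathered}G_0\asymp\rho^2,\qquad\|\nabla G_0\|\asymp\rho,\qquad\partial_\xi G_0=O(\rho^2),\qquad\|w-w(t)\|=O(\rho),\\ \ell(X)=\varphi(t)+O(\rho),\qquad\partial_\xi\ell(X)=\varphi'(t)+O(\rho).\end{gathered}$$

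It follows that $G_\epsilon\asymp\rho^2+\epsilon t^{2D}$, which proves (8). For small $\epsilon_0$ we also get $\|\nabla G_\epsilon\|\ge c\rho-C\epsilon|t|^D$. This proves (9), and it proves (10) unless $\rho\le C'\epsilon|t|^D$ for a fixed $C'$. In that remaining case,

$$|\partial_\xi G_\epsilon|\ge\epsilon|\ell(X)\,\partial_\xi\ell(X)|-C\rho^2\ge c\epsilon|t|^{2D-1}-C\epsilon^2t^{2D},$$

which again gives (10). ∎

### C. The iterates

A flat objective does not by itself imply slow convergence, since the iterates could avoid the flat direction. We add a second block $S$ that steers the first iteration and then vanishes. For small $\bar t>0$, put $P_0=P(\bar t/\sigma)$ and $J=2P_0-I$, and define

$$F(X,S)=f_\epsilon(X)+\tfrac12\|S-\beta J\|^2-\kappa\langle X,S\rangle.\tag{11}$$

We run the *RRNH* for $F$ on the matrices $\operatorname{diag}(X,S)$, starting from identity weights. The weights stay block diagonal. Let $w^k=(X^k,Y^k,Z^k)$ refer to the first block.

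**Proposition III.4.** *There are $\beta>1$, $0<\kappa\le1/4$, $\bar t>0$ and $0<\epsilon\le1$ such that $S^k=0$ for $k\ge2$ and, as $k\to\infty$,*

$$\|X^k-\sigma P^*\|\asymp k^{-1/(2D-2)}.$$

*Moreover, $\|X^{k+1}-X^k\|$ and $\operatorname{dist}(X^k,\sigma\mathcal P)$ are $O(k^{-1/2})$.*

*Proof:* One iteration depends continuously on the weights and on $\epsilon$. Indeed, the subproblems are uniformly strongly convex, and $U\Sigma U^T$ and $V\Sigma V^T$ are continuous functions of $U\Sigma V^T$. Note also that $\mathcal AI=\mathcal AP_0=0$.

*Step 1: the second block.* Choose $\beta>1$ with $\beta(\beta-1+\delta)<1$. For $\epsilon=0$, the matrices

$$S^1=\frac{(\beta-1)J+\kappa(1-\delta)I}{1-2\kappa^2},\qquad X^1=(1-\delta)I+2\kappa S^1$$

satisfy $-\nabla F=(I,J)$. For small $\kappa$ we have $X^1\succ0$ and $JS^1\succ0$, so they form the first iterate. Fix such a $\kappa$, independently of $\bar t$, that also satisfies

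$$\beta+6\kappa\sqrt\nu<(\|S^1\|_2+\delta)^{-1}.\tag{12}$$

By continuity, (12) remains true for small $\epsilon>0$.

In a later iteration, let $\tilde X$ minimize the subproblem subject to $S=0$. Then $f_\epsilon(\tilde X)\le f_\epsilon(0)$, so $\|\tilde X\|\le6\sqrt\nu$. Hence $\|\nabla_SF(\tilde X,0)\|_2$ is at most the left side of (12). By induction, both weights on $S$ are at least $(\|S^1\|_2+\delta)^{-1/2}I$, so $(\tilde X,0)$ is optimal. Thus $S^k=0$ for $k\ge2$, and from $w^1$ onward the first block follows the *RRNH* for $f_\epsilon$.

*Step 2: the orbit for $\epsilon=0$.* Suppose that $Y^k+\delta I=Z^k+\delta I=y_1P_0+y_2(I-P_0)$. We claim that all three components of $w^{k+1}$ equal

$$(y_1^+-\delta)P_0+(y_2^+-\delta)(I-P_0),\qquad y^+=\max(\delta,\,3-2/y).$$

At this point, $-(W_1^k)^{-1}\nabla f_0\,(W_2^k)^{-1}$ has eigenvalues $y_i(3-y_i^+)/2$. They lie in $(0,1]$ and equal one when $y_i^+>\delta$, which verifies optimality. Formula (2) then gives $Y^{k+1}$ and $Z^{k+1}$.

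The scalar map is nondecreasing, with fixed points $\delta$, $1$ and $2$. It drives every $y>1$ to $2$ and every $y\in[\delta,1)$ to $\delta$. Step 1 gives $y_1>1>y_2$, so $w^k\to w(\bar t)$.

The same calculation shows that $w^*$ is a fixed point. After decreasing $\epsilon_0$, there is thus a neighborhood $\mathcal U'\subset\mathcal U$ of $w^*$ that one iteration maps into $\mathcal U$ for every $\epsilon\le\epsilon_0$.

*Step 3: small positive $\epsilon$.* Put $e_k=G_\epsilon(L^k,R^k)$ and $t_k=t(X^k)$. The constants in this step are independent of $\epsilon$ and $\bar t$. The multiplier in (4) is now $\Lambda^{k+1}=-\nabla f_\epsilon(X^{k+1})$. So if $w^k\in\mathcal U'$, then $e_{k+1}\ge0$ and the proofs of (3) and (4) give

$$\|w^{k+1}-w^k\|^2+\|\nabla G_\epsilon(L^{k+1},R^{k+1})\|^2\le C(e_k-e_{k+1}).\tag{13}$$

Call $k$ *slow* if $e_k\le2C_1\epsilon t_k^{2D}$. For $w^k\in\mathcal U'$ we have two facts.

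1. If $k+1$ is not slow, then (9) and (13) give $e_{k+1}\le\theta e_k$ for a constant $\theta\in(0,1)$.
2. If $k$ is slow, then $|t_{k+1}-t_k|\le C\sqrt\epsilon\,|t_k|^D$. For small $\epsilon$, this gives $|t_{k+1}-t_k|\le|t_k|/2$ and $t_{k+1}^{2D}\ge\theta t_k^{2D}$. Then $k+1$ is slow, since otherwise the first fact would give $e_{k+1}\le2C_1\epsilon t_{k+1}^{2D}$, a contradiction.

By Step 2 and continuity, we can choose $k_0\ge2$, and then $\epsilon>0$, to make $\|w^{k_0}-w(\bar t)\|$ and $e_{k_0}$ as small as we like. Let $k_1$ be the first slow index from $k_0$ onward, possibly infinite.

As long as the iterates stay in $\mathcal U'$, we have $e_k\le\theta^{k-k_0}e_{k_0}$ for $k_0\le k<k_1$. Summing the steps with (13), we can thus ensure that $|t_k-\bar t|\le\bar t/2$ and $e_k\le\bar t^{\,2}$ for $k_0\le k\le k_1$. For $k>k_1$, (8) gives

$$\epsilon t_k^{2D}\le Ce_k\le Ce_{k_1}\le C\epsilon\bar t^{\,2D}.$$

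In both cases, (8) yields $\|w^k-w^*\|\le C\bar t$. These bounds at index $k$ require only the preceding iterates to lie in $\mathcal U'$. So if $\bar t$ was chosen small enough, the iterates never leave $\mathcal U'$, by induction. Finally, $k_1$ is finite, since otherwise $e_k\to0$ while $t_k\ge\bar t/2$.

*Step 4: the rate.* Constants may now depend on $\epsilon$ and $\bar t$. Every $k\ge k_1$ is slow and has $t_k>0$. By (8), $e_k\asymp t_k^{2D}$ and $\|X^k-\sigma P^*\|\asymp t_k$. From (10) and (13) we get $e_k-e_{k+1}\ge c\,e_{k+1}^{2-1/D}$. So (5) gives

$$e_k=O(k^{-D/(D-1)}),\qquad t_k=O(k^{-1/(2D-2)}).$$

For the lower bound, let $k$ be large, and let $j\in[k_1,k)$ be the last index with $t_j\ge2t_k$. Then $t_j\le2t_{j+1}<4t_k$. By Cauchy–Schwarz and (13),

$$t_k^2\le(t_j-t_k)^2\le C(k-j)e_j\le Ck\,t_k^{2D}.$$

Hence $t_k\ge c\,k^{-1/(2D-2)}$. The last two quantities in the proposition are $O(\sqrt{e_k})$ by (13) and (8). ∎

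### D. Error bounds for rank constraints

Let $\mathcal S$ be the set of $n\times n$ matrices of rank at most $n_0$ that satisfy given affine equations, and assume it is nonempty. Let $\operatorname{res}(X)$ be $\sum_{i>n_0}\sigma_i(X)^2$ plus half the squared residual of the equations. It is shown in [4] that $\operatorname{dist}(X,\mathcal S)\le C\operatorname{res}(X)^\eta$ on compact sets, with $1/\eta=4\cdot9^{n(2n-n_0)-1}$.

**Corollary III.5.** *For $n=4h$ and $n_0=2h$, there are affine equations for which this bound fails for every $\eta>2^{-1-n^2/16}$.*

*Proof:* Consider symmetric matrices $\left[\begin{smallmatrix}I&P_{14}\\P_{14}^T&P_{44}\end{smallmatrix}\right]$ satisfying (6) and the accompanying zero pattern of $P_{14}$. The rank constraint says that $P_{44}=P_{14}^TP_{14}$. By the implicit function theorem, the solutions near $P_{14}=0$ form a curve parametrized by $t=\tau$. The argument following (7) gives $\ell=\tau^D(1+O(\tau))$ on this curve. Now add the equation $\ell=0$. The point $\tau=0$ becomes isolated in $\mathcal S$, and along the curve $\operatorname{dist}(X,\mathcal S)\asymp|\tau|$ while $\operatorname{res}(X)\asymp\tau^{2D}$. ∎

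## IV. Application to system identification

### A. Problem reformulation

Since $\ell$ and the components of $\mathcal A$ are admissible, each quadratic term in (11) involves only one row of $[X,\ S]$. Thus, for suitable $X_0$ and $S_0$,

$$F(X,S)=\frac12\sum_{i=1}^\nu\big\|[X-X_0,\ S-S_0]_i\big\|_{Q_i}^2+\text{const},\qquad\tfrac14I\preceq Q_i\preceq4I.\tag{14}$$

Here the subscript $i$ selects a row, and $\|v\|_Q^2=vQv^T$. We show that every such function arises from input-output data.

**Proposition IV.1.** *Let $\lambda>0$ and let $F$ have the form (14). There are data with one output, $O(\nu)$ inputs, $r=O(\nu)$ and $N=O(\nu^2)$, such that $H_r(\hat U)$ has full row rank, $U^\perp$ has $2\nu$ columns, and*

$$\Omega\,\mathcal H(\hat Y^k)=\begin{bmatrix}X^k&0\\0&S^k\\0&0\end{bmatrix}\qquad(k\ge1).$$

*Here $\Omega$ is a fixed orthogonal matrix, $(X^k,S^k)$ are the iterates of the RRNH for $F$, and $\hat Y^k$ is a fixed injective affine function of $(X^k,S^k)$. The implied constants depend only on $\lambda$.*

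*Proof:* Put $q=2\nu$, and let $s=r+1$ be the least odd integer greater than $4\nu\max(1,4\lambda)$.

*Step 1: a block circulant form.* Let the rows of $\Omega$ be the real orthonormal Fourier basis of $\mathbb R^s$. List first the cosines at frequencies $2\pi i/s$, $1\le i\le\nu$, then the corresponding sines, and then the remaining vectors. For $\mathbf X\in\mathbb R^{s\times q}$, let the first $2\nu$ rows of $\Omega\mathbf X$ be $\left[\begin{smallmatrix}X&X'\\S'&S\end{smallmatrix}\right]$, and call the rest $X''$. Define a self-adjoint operator $\mathcal Q$ by

$$\langle\mathbf X,\mathcal Q\mathbf X\rangle=\sum_{i=1}^\nu\Big(\|[X,\ S]_i\|_{Q_i}^2+\|[S',\ -X']_i\|_{Q_i}^2\Big)+\sum_i\|X''_i\|_{Q_0}^2,$$

with $Q_0\succ0$ to be chosen. A cyclic shift of the rows of $\mathbf X$ rotates each pair $([X,\ S]_i,[S',\ -X']_i)$ and multiplies $X''$ on the left by an orthogonal matrix. It therefore preserves the form. So $\mathcal G=\lambda\mathcal Q^{-1}$ is block circulant:

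$$\langle\mathbf X,\mathcal G\mathbf X\rangle=\sum_{i,i'=0}^r\mathbf X_i\Gamma_{i-i'}\mathbf X_{i'}^T,\qquad\Gamma_{j+s}=\Gamma_j=\Gamma_{-j}^T.$$

The sum of the diagonal blocks is invariant under the change of basis $\Omega$. Hence $s\Gamma_0=\lambda(\Sigma_0+(s-2\nu)Q_0^{-1})$, where $0\preceq\Sigma_0\preceq8\nu I$ comes from the first $2\nu$ rows. Choose

$$Q_0^{-1}=\frac{s\lambda^{-1}I-\Sigma_0}{s-2\nu}.$$

Its eigenvalues lie in $[1/(2\lambda),2/\lambda]$, and $\Gamma_0=I$. If $\gamma$ is the least eigenvalue of $\mathcal G$, then $\|\mathcal G\|/\gamma$ is bounded in terms of $\lambda$.

*Step 2: the matrix $U^\perp$.* We seek rows $v_0,\dots,v_{N-r-1}\in\mathbb R^{1\times q}$, extended by zeros, such that

$$\sum_\tau v_\tau^Tv_{\tau+j}=\Gamma_j\qquad(|j|\le r).\tag{15}$$

Let $\Gamma'_j$ be the periodic sequence of blocks of $\mathcal G-\gamma I\succeq0$, and put

$$\mathcal F_T(\omega)=\sum_{0\le a,b<T}\Gamma'_{a-b}e^{\mathrm i(a-b)\omega}=\sum_{|j|<T}(T-|j|)\Gamma'_je^{\mathrm ij\omega}.$$

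The first expression shows that $\mathcal F_T\succeq0$ for all $T$, and that $\mathcal F_s\preceq s\|\mathcal G\|I$. For $T=\lceil2s\|\mathcal G\|/\gamma\rceil$, the trigonometric polynomial

$$\Pi=\tfrac\gamma2I+(\mathcal F_{T+s}-\mathcal F_s)/T$$

is therefore positive semidefinite. Its coefficients are $\Pi_0=\Gamma_0-\frac\gamma2I$ and $\Pi_j=\Gamma_j$ for $0<|j|\le r$.

By the matrix Fejér–Riesz theorem [6], a positive semidefinite trigonometric polynomial of degree less than $T+s$ has coefficients $\Pi_j=\sum_aM_a^*M_{a+j}$ for some square matrices $M_0,\dots,M_{T+s-1}$. The $\Pi_j$ are real, so by stacking real and imaginary parts we may take the $M_a$ real, of size $2q\times q$.

Begin the sequence $v_\tau$ with the $q$ rows of $\sqrt{\gamma/2}\,I_q$, which we call *pivots*. Place a *gap* of $s$ zero rows before each pivot and after the last. Then, for each of the $2q$ row indices, append that row of $M_0,M_1,\dots$ in order, followed by $s$ zero rows. Pad with zeros so that the number of nonpivot rows is a multiple of $s$. This gives (15) with $N=O(qs)$. Since $\Gamma_0=I$, the matrix $U^\perp$ with rows $v_\tau$ has orthonormal columns.

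*Step 3: the inputs.* Let $\pi_l$ be the position of the $l$th pivot, and let $\mathbf 1_j$ be the unit impulse at time $j$. The nonpivot positions split into $O(q)$ intervals $[j-r,j]$. For each interval, take the input

$$u=\mathbf 1_j-\sqrt{2/\gamma}\,\sum_{l=1}^q\sum_{i=0}^r(v_{j-i})_l\,\mathbf 1_{\pi_l+i}.$$

Because of the gaps, row $i$ of $H_r(u)U^\perp$ equals $v_{j-i}-v_{j-i}=0$.

The first term of $u$ contributes a permutation matrix in the columns of its own interval. The second term affects only gap and pivot columns, and it is zero when the interval is itself a gap. After reordering, the nonpivot columns of $H_r(\hat U)$ thus form an invertible block triangular matrix. So $H_r(\hat U)$ has full row rank and nullity $q$, and $U^\perp$ spans its null space. Any other orthonormal basis gives the same iterates $\hat Y^k$.

*Step 4: the output.* Equation (15) says that $\mathcal H\mathcal H^*=\mathcal G$, so $\mathcal H$ is onto. Choose $Y_{\rm meas}$ so that $\mathbf X^\circ=\mathcal H(Y_{\rm meas})$ has blocks $X=X_0$ and $S=S_0$, with all other blocks zero. Among the outputs with $\mathcal H(\hat Y)=\mathbf X$, the misfit is minimized by

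$$\hat Y=Y_{\rm meas}+\mathcal H^*\mathcal G^{-1}(\mathbf X-\mathbf X^\circ),$$

with value $\frac12\langle\mathbf X-\mathbf X^\circ,\mathcal Q(\mathbf X-\mathbf X^\circ)\rangle$. Up to a constant, this is $F(X,S)$ plus a positive definite form in $(X',S',X'')$.

Suppose that the weights are block diagonal in the basis $\Omega$, as they are initially. Setting $X',S',X''$ to zero is an average of sign changes of block rows and columns, so it cannot increase the weighted nuclear norm. These blocks therefore vanish at the minimizer, and (2) again gives block diagonal weights. Induction completes the proof. ∎

### B. The lower bound

**Theorem IV.2.** *Fix $\lambda>0$ and $0<\delta<1$. For every integer $h\ge1$ there are data with one output, $O(h)$ inputs, $r=O(h)$ and $N=O(h^2)$, such that $H_r(\hat U)$ has full row rank, $U^\perp$ has $16h$ columns, and the iterates (1)–(2) from identity weights satisfy*

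$$\|\hat Y^k-\hat Y^\infty\|\asymp k^{-1/(2^{h^2+1}-2)}\qquad(k\to\infty).$$

*The steps $\|\hat Y^{k+1}-\hat Y^k\|$ and the distances of the singular values of $\mathcal H(\hat Y^k)$ from their limits are $O(k^{-1/2})$. The constants in the sizes depend only on $\lambda$; those in the rates depend on the instance.*

*Proof:* Apply Proposition IV.1 to the function in Proposition III.4. The claim about singular values holds because all matrices in $\sigma\mathcal P$ have the same singular values. ∎

## V. Conclusions

We showed that the *RRNH* always converges. For fixed $\lambda>0$ and $0<\delta<1$, its worst-case convergence exponent on projected Hankel matrices of size at most $n\times n$ is $2^{-\Theta(n^2)}$. Persistent excitation of order $r+1$ and a singular value gap in the limit do not improve this, since our example has both.

The lower bound is asymptotic in $k$, and we have not estimated when the slow regime begins. The data are adversarial, and the number of inputs grows with $n$. It remains to determine the worst-case exponent for a bounded number of inputs, for very wide matrices, and for $\delta\ge1$.

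## Appendix

**Proof of Lemma II.1.** Since $LL^T$ and $L^TL$ have the same nonzero eigenvalues, we can write $\mathcal L=\frac12\log p+g$, where $g$ is a cubic polynomial and

$$p=\det(L^TL+\delta I)\det(R^TR+\delta I).$$

Subtract a constant so that $\mathcal L(\bar z)=0$. Łojasiewicz's gradient inequality for analytic functions [11] gives a closed ball $B$ around $\bar z$ and some $\eta>0$ such that

$$|\mathcal L|\le C\|\nabla\mathcal L\|^{1+\eta}\quad\text{on }B.\tag{16}$$

The gradient of $\mathcal L$ is rational. So $(p,g)$ maps the critical points in $B$ onto a semialgebraic subset of the curve $g=-\frac12\log p$. This subset is finite, because the logarithm is not algebraic on any interval. After shrinking $B$, we have $p=\bar p:=p(\bar z)$ at every critical point in $B$.

Consider the compact set

$$\mathcal T=\{(p(z),g(z),\|\nabla\mathcal L(z)\|):z\in B\}\subset\mathbb R^3.$$

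It is a projection of a set defined by polynomials of bounded degree in $O(n_1n_2)$ variables. To see this, adjoin to $z$ the inverses and Cholesky factors of $L^TL+\delta I$ and $R^TR+\delta I$, and the partial products of the diagonal entries of these factors.

Eliminating a block of $j$ like quantifiers from a formula with polynomials of degree at most $d$, $d\ge2$, yields polynomials of degree $d^{O(j)}$, regardless of their number [3]. Hence $\mathcal T$ is described by polynomials of degree at most $d_0=2^{O(n_1n_2)}$.

Let $\psi(p,g)$ be a polynomial of degree at most $d$, where $d\ge d_0$, and put

$$\Theta(x)=\max\{|\psi(p,g)|:(p,g,x')\in\mathcal T,\ x'\le x\}.$$

Eliminating a bounded number of variables shows that, for small $x>0$, the graph of $\Theta$ satisfies a nonzero polynomial equation of degree $d^{O(1)}$. By Puiseux's theorem, either $\Theta$ vanishes near zero or $\Theta(x)\sim cx^b$. In the second case two monomials of the equation must have the same order, so $b$ is rational with denominator at most $d^{O(1)}$.

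First take $\psi=p-\bar p$. By compactness, $\Theta(x)\to0$ as $x\to0$. Therefore $|p-\bar p|^m\le C\|\nabla\mathcal L\|$ on $B$ for some integer $m=d_0^{O(1)}$.

Next take $\psi=\frac12T(p)+g$, where $T$ is the Taylor polynomial of degree $2m$ of the logarithm at $\bar p$. Then $|\mathcal L-\psi|\le C\|\nabla\mathcal L\|^2$ on $B$. By (16), either $\Theta$ vanishes near zero or $b>1$. In the latter case, the bound on the denominator gives $b\ge1+d_0^{-O(1)}$. In both cases $|\mathcal L|\le C\|\nabla\mathcal L\|^{1+\alpha}$ near $\bar z$, with $\alpha=2^{-O(n_1n_2)}$. ∎
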